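# HOW MANY SPECTRAL HEADS DOES A GEOMETRY DECODER NEED?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Epistemic forward models predict an information matrix by adding two spectral heads, each of which outputs an orthonormal frame and a sorted positive spectrum. One head can fit any single matrix, but a predictor must fit a continuously varying family. We determine how many continuous heads this takes. For $\kappa>1$, every continuous field of $d\times d$ positive definite matrices with condition number at most $\kappa$ is exactly a sum of $\lceil 2\kappa\rceil$ heads, whatever the dimension and the input space. This count is optimal for all large $d$. With $k\ge2$ heads, the best dimension-independent multiplicative error is exactly $\max\{1,2\kappa/k\}$. Recovering the identifiable subspace at relative threshold $\epsilon$ takes exactly $d$ heads when $d\le1/\epsilon$, and exactly $\lceil2/\epsilon\rceil$ heads when $d$ is large. At $d=4$ and $\epsilon=0.01$, every continuous two-head decoder has a geometry on which it reports a direction as fully identifiable although its true null exposure is at least $0.98$. The lower bounds use characteristic classes of Grassmannians. The matching construction moves generic frames by one shared linear map and gives them a linearly decaying spectrum.

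## 1 INTRODUCTION

A sensing agent can rank its actions by predicting which state directions each action will constrain. The epistemic forward model (EFO) of Anonymous (2027) does this by predicting a post-action information matrix. Its decoder adds two terms of the form $Q\,\mathrm{diag}(\alpha)\,Q^\top$, one for accumulated information and one for the increment. Each frame $Q$ comes from a QR factorization. An ablation in that paper favors this sum over direct decoding.

For a single matrix, the second term adds no expressive power. For a family of matrices it does, because eigenvectors cannot always be chosen continuously, and a sum need not share the eigenvectors of its terms. The sufficiency theory of Anonymous (2027) counts the coordinates of a target and leaves the decoder unrestricted. This leaves a basic question open: **how many spectral heads must be added to represent every continuously varying geometry?** We give three results.

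First, we show that **the condition number sets the number of heads**. A Cholesky factorization suggests $d$ terms. Theorem 1 replaces this by $\lceil2\kappa\rceil$, which does not depend on $d$, and shows that no smaller count works in all dimensions.

Second, we quantify **the loss from using too few heads**. Corollary 1 gives the exact dimension-independent approximation error. Theorem 2 treats decoders that need only recover the identifiable subspace.

Third, we give **a continuous solution of an additive eigenvalue problem**. Proposition 2 writes a matrix as a sum of $k$ matrices with a prescribed spectrum, using eigenframes that vary continuously over an explicit convex region. The region includes matrices with repeated eigenvalues.

## 2 Related Work

**Continuous diagonalization.** Grove & Pedersen (1984) studied when matrices over $C(X)$ can be diagonalized and exhibited topological obstructions. Later work gives approximate diagonalization and Hessenberg forms under dimension assumptions on $X$ (Jacob, 2009; Xue, 2010). Our test fields, the identity plus a multiple of a nontrivial projector, are a standard obstruction for one term (Khalkhali & Sitarz, 2017). Similar obstructions affect learned rotations and canonicalization (Zhou et al., 2019; Dym et al., 2024). We leave $X$ unrestricted and count positive summands. We know of no earlier sharp result for this count.

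**Sums of matrices with given spectra.** Eigenvalue inequalities from intersecting subspaces, and their converse through generic flags and stability, come from work on Horn's problem (Helmke & Rosenthal, 1995; Klyachko, 1998; Fulton, 2000). Moving a configuration by one linear map until it has a prescribed sum is the scaling method of Forster (2002) and Franks (2018). We borrow both ideas. Those results treat one target at a time, whereas we need one continuous choice for all targets.

**Characteristic classes in operator algebras.** Powers of Euler classes have been used to constrain large matrix fields since Villadsen (1998). Closest in spirit is the recent counterexample to Kaplansky's quasitrace conjecture (OpenAI, 2026), whose exposition in arXiv:2612.08292 also uses a genericity argument over Grassmannians. That work constructs a complex C\*-algebra with a quasitrace and no trace. We determine an extremal constant for real matrices of finite size and use none of its results.

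## 3 What a Sum of Spectral Heads Can Represent

Let $d\ge2$. We write $\mathbb S^d$ and $\mathbb S^d_{++}$ for the real symmetric and positive definite matrices, $\lambda_1\ge\dots\ge\lambda_d$ for eigenvalues, and $P_E$ for the orthogonal projector onto a subspace $E$. The geometries with condition number at most $\kappa$ form the convex set

$$\Omega_\kappa=\{\Gamma\in\mathbb S^d_{++}:\lambda_1(\Gamma)\le\kappa\lambda_d(\Gamma)\}.\tag{1}$$

**Definition 1 (Heads and capacity).** A *head* on a topological space $X$ is a map

$$A(x)=Q(x)\,\mathrm{diag}(\alpha(x))\,Q(x)^\top,\tag{2}$$

where $Q:X\to O(d)$ and $\alpha:X\to\mathbb R^d$ are continuous and $\alpha_1\ge\dots\ge\alpha_d>0$. A *$k$-head decoder* is a sum of $k$ heads. The *capacity* $\kappa_k(d)$ is the supremum of those $\kappa\ge1$ for which the identity map of $\Omega_\kappa$ is a $k$-head decoder.

By composition, representing the identity of $\Omega_\kappa$ is equivalent to representing every continuous field $X\to\Omega_\kappa$ on every space $X$. Extra heads never hurt, since a head can be split into halves.

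An EFO branch (Anonymous, 2027, Eq. 15) is a head whenever the matrix passed to QR is continuous and invertible on the input space. The sign convention of the QR routine is immaterial, because column signs cancel in Eq. (2). Definition 1 places no limit on network size.

**Theorem 1 (Capacity of $k$ heads).**

*(i) For $2\le k<d$,*

$$\frac k2\cdot\frac d{d-1}\ \le\ \kappa_k(d)\ \le\ \frac k2\,\min\Big\{2,\ 1+6\sqrt{k/d}\Big\}.\tag{3}$$

*(ii) We have $\kappa_1(d)=1$, while the identity of all of $\mathbb S^d_{++}$ is a $d$-head decoder.*

*(iii) We have $\kappa_2(d)\ge(d+1)/(d-1)$, with equality for odd $d$.*

*(iv) For $\kappa>1$, the least number of heads representing the identity of $\Omega_\kappa$ lies between $\min\{d,\lceil\kappa\rceil\}$ and $\min\{d,\lceil2\kappa\rceil\}$. It equals $\lceil2\kappa\rceil$ for all sufficiently large $d$.*

Beyond its capacity, a decoder must approximate. Let $D_k(d,\kappa)$ be the infimum of those $D$ for which some $k$-head decoder $S$ satisfies $\Gamma\preceq S(\Gamma)\preceq D\Gamma$ throughout $\Omega_\kappa$.

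**Corollary 1 (Optimal distortion).** *For $k\ge2$ and $\kappa\ge1$,*

$$\sup_d D_k(d,\kappa)=\lim_{d\to\infty}D_k(d,\kappa)=\max\{1,\,2\kappa/k\}.\tag{4}$$

In high dimension, two heads therefore have the same worst-case distortion as the isotropic prediction $\lambda_1(\Gamma)I$.

A decision may need less than the whole matrix. For $\epsilon\in(0,1)$, the *identifiable subspace* of $\Gamma$ is spanned by the eigenvectors with eigenvalue greater than $\epsilon\lambda_1(\Gamma)$. The null-exposure kernel $K_\epsilon(\Gamma)$ projects onto its orthogonal complement, and a unit query $g$ has cost $g^\top K_\epsilon(\Gamma)g$. Let $N_\epsilon(d)$ be the least $k$ for which some $k$-head decoder $S$ on $\mathbb S^d_{++}$ satisfies $K_\epsilon\circ S=K_\epsilon$.

**Theorem 2 (Heads needed for identifiable subspaces).**

*(i) Let $k<d$ and $0<\delta\le\epsilon$. For every $k$-head decoder $S$ on $\mathbb S^d_{++}$, there are a matrix $\Gamma$ with spectrum $(1,\delta,\dots,\delta)$ and a unit vector $g$ such that*

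$$g^\top K_\epsilon(S(\Gamma))\,g=0,\qquad g^\top K_\epsilon(\Gamma)\,g\ge1-k\epsilon.\tag{5}$$

*(ii) We have $\min\{d,\lceil1/\epsilon\rceil\}\le N_\epsilon(d)\le\min\{d,\lceil2/\epsilon\rceil\}$.*

*(iii) For all sufficiently large $d$, $N_\epsilon(d)=\lceil2/\epsilon\rceil$.*

Part (i) has a direct decision interpretation. Offer one action with geometry $\Gamma$ and another whose leading eigenvector is $g$. The first action minimizes predicted cost, possibly with a tie, and has regret at least $1-k\epsilon$. Since $\delta$ can be arbitrarily small, the true spectrum need not be near the threshold. All proofs are in Appendix A.

## 4 Obstruction and Construction

### 4.1 Directions That Avoid the Leading Eigenvectors

Let $\mathrm{Gr}(r,d)$ be the Grassmannian of $r$-dimensional subspaces of $\mathbb R^d$. For $k\ge2$, call integers $r\ge1$ and $h\ge2$ *feasible* if

$$k(r+1)\text{ is even},\qquad hk(r+1)/2\le d+k-1.\tag{6}$$

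**Proposition 1 (Obstruction).** *Let $S$ be a $k$-head decoder on $\mathrm{Gr}(r,d)$.*

*(a) If $r=1$ and $k<d$, some line $E$, spanned by a unit vector $v$, satisfies $v^\top S(E)v\le k\lambda_2(S(E))$.*

*(b) If $(r,h)$ is feasible, some $E$ satisfies*

$$hr\min_{v\in E,\ \|v\|=1}v^\top S(E)v\ \le\ \operatorname{tr}S(E).\tag{7}$$

Informally, topology forces a direction of $E$ to be orthogonal to any $d-1$ chosen columns of the frames. These columns can be divided among the heads in any way, and $r$ such divisions can be imposed at the same input. Averaging over the divisions gives Eq. (7).

### 4.2 Continuous Frames for a Prescribed Spectrum

Fix $k\ge3$ and write $[d]=\{1,\dots,d\}$. For an $r$-element set $J\subset[d]$, put

$$c(J)=\sum_{i\in J}i-\frac{r(r+1)}2,\qquad \alpha(J)=\sum_{i\in J}\alpha_i.$$

An *$r$-pattern* is a tuple $(J_1,\dots,J_k)$ of $r$-element sets with $\sum_jc(J_j)\le r(d-r)$. Define

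$$\Phi_r(\alpha)=\min_{r\text{-patterns}}\ \sum_{j=1}^k\alpha(J_j),\qquad s_r(\Gamma)=\sum_{i=1}^r\lambda_i(\Gamma).\tag{8}$$

Let $\mathcal V$ be the vector space of pairs $(\alpha,\Gamma)\in\mathbb R^d\times\mathbb S^d$ with $\operatorname{tr}\Gamma=k\sum_i\alpha_i$. The admissible pairs are

$$\mathcal U=\{(\alpha,\Gamma)\in\mathcal V:\ \alpha_1>\dots>\alpha_d>0,\ \ s_r(\Gamma)<\Phi_r(\alpha)\text{ for }1\le r<d\}.\tag{9}$$

Since $s_r$ is convex and $\Phi_r$ is concave, $\mathcal U$ is an open convex subset of $\mathcal V$.

**Proposition 2 (Continuous decomposition).** *There are continuous maps $Q_1,\dots,Q_k:\mathcal U\to O(d)$ such that*

$$\Gamma=\sum_{j=1}^kQ_j(\alpha,\Gamma)\,\mathrm{diag}(\alpha)\,Q_j(\alpha,\Gamma)^\top\qquad\text{on }\mathcal U.\tag{10}$$

The frames have the form that EFO already uses. Each $Q_j$ is the QR factor of $TG_j$, where the matrices $G_j$ are fixed and only the shared matrix $T$ depends on the input.

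### 4.3 Choosing the Spectrum

It remains to find a spectrum $\alpha$ that is admissible for a given $\Gamma$. A linear ramp reaches the optimal constant. Write $x_+=\max\{x,0\}$.

**Proposition 3 (Ramp spectrum).** *Suppose $I\preceq\Gamma\preceq\frac k2I$. Set*

$$\tau=\operatorname{tr}\Gamma,\qquad n=\lceil2\tau/k\rceil,\qquad\ell=\frac\tau k+\frac{n+1}2,\qquad\mu_i=\frac{(\ell-i)_+}{n}.\tag{11}$$

*Then $k\sum_i\mu_i=\tau$. Moreover, $\mu_{i+1}\le(1-1/d)\mu_i$ for $i<d$, and $s_r(\Gamma)\le\Phi_r(\mu)$ for $1\le r<d$.*

## 5 Consequences for a Four-Dimensional Pose

EFO uses $d=4$, $\epsilon=0.01$, and two heads. Table 1 specializes our theorems to this dimension and threshold.

Table 1: Proved bounds at $d=4$ and $\epsilon=0.01$. The last column is the worst-case true null exposure of a direction reported as fully identifiable.

| Heads | Capacity | Worst-case exposure |
|---|---|---|
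| 1 | $1$ | at least $0.99$ |
| 2 | between $5/3$ and $2$ | at least $0.98$ |
| 3 | between $2$ and $3$ | at least $0.97$ |
| 4 | $\infty$ | $0$ is attainable |

Anonymous (2027, Table 2) reports effective rank below four for 60.9% of post-action labels. Each of these has condition number at least 100, far above the two-head capacity. EFO's first head does not receive the action, and this further restriction cannot weaken the lower bounds. Our constructions let every head use the full input.

These are worst-case statements. The obstruction applies when the input space contains a continuously parametrized copy of the test family. We do not claim that the finite Habitat benchmark contains one, or that the obstruction explains its ablation.

## 6 Discussion and Conclusion

In high dimension, the capacity of $k\ge2$ continuous spectral heads tends to $k/2$. The same constant governs exact representation, multiplicative approximation, and recovery of identifiable subspaces. For general finite $k$ and $d$, Eq. (3) leaves a gap of less than a factor of two, and the exact capacity remains open.

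The limitation comes from the spectral parametrization. A QR decoder with too few heads can avoid it only if a matrix passed to QR becomes singular at some input. A decoder that outputs a Cholesky factor has no such obstruction.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been formally verified.

## A Proofs

Cohomology has $\mathbb Z/2$ coefficients. We use the Whitney product formula and the Thom isomorphism (Milnor & Stasheff, 1974). We also use the theorem of Ehresmann (1951): a proper smooth submersion from a nonempty manifold to a connected manifold is a surjective, locally trivial fiber bundle.

### A.1 The Obstruction

Let $\mathcal E$ be the tautological bundle on $\mathrm{Gr}(r,d)$, where $r<d$, and put $w=w_{d-r}(\mathcal E^\perp)$. The section $E\mapsto(P_{E^\perp}e_1,\dots,P_{E^\perp}e_r)$ of $(\mathcal E^\perp)^{\oplus r}$ has exactly one zero, and that zero is transverse. The top Stiefel–Whitney class of this bundle is therefore nonzero:

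$$w^r\ne0.\tag{12}$$

Let $Y$ be a compact metric space with a continuous map $E:Y\to\mathrm{Gr}(r,d)$. Let $S=\sum_jA_j$ be a $k$-head decoder on $Y$ with frames $Q_j$. An *allocation* is a tuple $\mathbf i=(i_1,\dots,i_k)$ of positive integers with $\sum_j(i_j-1)\le d-1$. Let $U_{\mathbf i}$ be the set of $y$ at which no nonzero vector of $E(y)$ is orthogonal to the first $i_j-1$ columns of $Q_j(y)$ for all $j$ simultaneously.

**Lemma 1.** *The set $U_{\mathbf i}$ is open, and $E^*w$ restricts to zero on it. At every $y\notin U_{\mathbf i}$, some unit vector $v\in E(y)$ satisfies*

$$v^\top S(y)v\le\sum_j\lambda_{i_j}(A_j(y)).\tag{13}$$

*Proof.* Inner products with the selected columns, padded with zeros, define a bundle map $E^*\mathcal E\to Y\times\mathbb R^{d-1}$. It is injective exactly over $U_{\mathbf i}$, so this set is open. Over $U_{\mathbf i}$, its image has an orthogonal complement of rank $d-1-r$. This complement and $E^*\mathcal E^\perp$ have the same total Stiefel–Whitney class, namely the inverse of that of $E^*\mathcal E$. The component in degree $d-r$ therefore vanishes.

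Outside $U_{\mathbf i}$, take a unit vector $v\in E(y)$ orthogonal to the selected columns. The spectra are sorted, so $v^\top A_jv\le\lambda_{i_j}(A_j)$ for each $j$. □

**Proof of Proposition 1.** Take $Y=\mathrm{Gr}(r,d)$. No $r$ sets of the form $U_{\mathbf i}$ can cover $Y$. Otherwise $w$ would lift to $H^{d-r}(Y,U_{\mathbf i})$ for each of them, and $w^r$ would be the image of a class in $H^*(Y,Y)=0$, contrary to Eq. (12).

For (a), use the allocation $(2,\dots,2)$. Since $A_j\preceq S$, we have $\lambda_2(A_j)\le\lambda_2(S)$, and Eq. (13) gives the claim.

For (b), we use classical permutations $\pi_1,\dots,\pi_k$ of $[r]$ with constant sum $\sum_j\pi_j(a)=k(r+1)/2$. For even $k$, take pairs $a$ and $r+1-a$. For odd $k$, feasibility gives $r=2p+1$. Take one triple and complete it with pairs, where

$$(\pi_1,\pi_2,\pi_3)(a)=\begin{cases}(a,\ a+p,\ 2p+3-2a),&a\le p+1,\\(a,\ a-p-1,\ 4p+4-2a),&a>p+1.\end{cases}$$

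By Eq. (6), each $\mathbf i(a)=(h\pi_j(a))_j$ is an allocation. In particular $hr\le d$. At a point outside $U_{\mathbf i(1)},\dots,U_{\mathbf i(r)}$, monotonicity of the eigenvalues and Eq. (13) give

$$\operatorname{tr}S\ \ge\ h\sum_{j}\sum_{a=1}^r\lambda_{ha}(A_j)\ =\ h\sum_{a=1}^r\sum_j\lambda_{h\pi_j(a)}(A_j)\ \ge\ hr\min_{v\in E,\ \|v\|=1}v^\top Sv.\tag{14}$$

This is Eq. (7). □

**Lemma 2.** *If $k\ge2$ and $d\ge36k$, there is a feasible pair with $r\ge3$ and*

$$\frac{d-r}{r(h-1)}\le\frac k2\Big(1+4\sqrt{k/d}\Big).$$

*Proof.* Put $x=\sqrt{k/d}\le1/6$ and choose an odd $r\in[1/x,1/x+2)$. Then $z=k(r+1)/d\le x+3x^2\le3x/2\le1/4$. The choice $h=\lfloor2/z\rfloor$ is feasible and satisfies $h-1\ge2(1-z)/z$. Hence

$$\frac{d-r}{r(h-1)}\le\frac k2\cdot\frac{1+1/r}{1-z}\le\frac k2\cdot\frac{1+x}{1-3x/2}\le\frac k2(1+4x).\qquad\square$$

### A.2 The Construction

For an $r\times d$ matrix $B$ of rank $r$, let $J(B)$ be its pivot set. It consists of the indices of the columns that are not in the span of earlier columns.

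**Lemma 3.** *For a dense set of tuples $(G_1,\dots,G_k)\in GL_d(\mathbb R)^k$, the following holds. For every $1\le r<d$ and every $r\times d$ matrix $B$ of rank $r$, the tuple $(J(BG_1),\dots,J(BG_k))$ is an $r$-pattern.*

*Proof.* A reduced row echelon form with pivot set $J$ has $r(d-r)-c(J)$ free entries. The $r\times d$ matrices with pivot set $J$ therefore form a semialgebraic set of codimension $c(J)$. For fixed $B$, the linear map $G\mapsto BG$ is surjective. Thus the tuples with $J(BG_j)=J_j$ for all $j$ have codimension at least $\sum_jc(J_j)$.

Row operations preserve pivot sets, so we may restrict $B$ to reduced echelon forms. These form a set of dimension $r(d-r)$. If $\sum_jc(J_j)>r(d-r)$, the tuples realizing $(J_1,\dots,J_k)$ for some $B$ consequently form a semialgebraic set of positive codimension. Remove these finitely many sets. □

**Proof of Proposition 2.** Fix a tuple as in Lemma 3, to be specified further in Step 1. Let $\mathsf Q(M)$ be the Gram–Schmidt factor of an invertible matrix $M$. For $T\in SL_d(\mathbb R)$, let $P_{j,i}(T)$ project onto the span of the first $i$ columns of $TG_j$. For positive, strictly decreasing $\alpha$, put $\alpha_{d+1}=0$ and define

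$$\Sigma(\alpha,T)=\sum_j\mathsf Q(TG_j)\,\mathrm{diag}(\alpha)\,\mathsf Q(TG_j)^\top=\sum_{j}\sum_{i=1}^d(\alpha_i-\alpha_{i+1})P_{j,i}(T).\tag{15}$$

The map $\Psi(\alpha,T)=(\alpha,\Sigma(\alpha,T))$ is smooth and takes values in $\mathcal V$. We apply Ehresmann's theorem to its restriction $\Psi^{-1}(\mathcal U)\to\mathcal U$.

*Step 1: the domain is nonempty.* Let $\alpha^0_i=d+1-i$ and $\Gamma^0=\frac k2(d+1)I$. For $1\le r<d$,

$$\Phi_r(\alpha^0)-s_r(\Gamma^0)\ \ge\ kr(d+1)-\frac{kr(r+1)}2-r(d-r)-\frac{kr(d+1)}2=\Big(\frac k2-1\Big)r(d-r)>0.$$

Hence $(\alpha^0,\Gamma^0)\in\mathcal U$. Let $O_j$ rotate each coordinate plane $\{i,d+1-i\}$ with $i\le d/2$ by the angle $\pi j/k$. Conjugation rotates the traceless part of each $2\times2$ block by $2\pi j/k$. These parts cancel in the sum, so $\sum_jO_j\,\mathrm{diag}(\alpha^0)\,O_j^\top=\Gamma^0$. By density and the openness of $\mathcal U$, we may choose the $G_j$ so close to the $O_j$ that $\Psi(\alpha^0,I)\in\mathcal U$.

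*Step 2: properness.* Suppose that $\Psi(\alpha^{(n)},T_n)\to(\alpha,\Gamma)\in\mathcal U$ but that $T_n$ has no convergent subsequence. Write $T_n=U_n\,\mathrm{diag}(\sigma_n)V_n^\top$ with decreasing singular values. Since $\det T_n=1$, the condition numbers are unbounded. After passing to a subsequence, there is an $r<d$ with

$$\sigma_{n,r}/\sigma_{n,r+1}\to\infty,\qquad U_n\to U,\qquad V_n\to V,\qquad P_{j,i}(T_n)\to P^\infty_{j,i}.$$

Let $E$ be the span of the first $r$ columns of $U$. Let $B$ consist of the first $r$ rows of $V^\top$, and set $J_j=J(BG_j)$.

Fix $j$ and $i$, and let $C$ be the span of the columns of $G_j$ indexed by $J_j\cap[i]$. Then $B$ is injective on $C$. Hence there is $b>0$ such that, for large $n$ and every unit $x\in C$, the first $r$ coordinates of $U_n^\top T_nx$ have norm at least $b\sigma_{n,r}$. The remaining coordinates have norm at most $\sigma_{n,r+1}$.

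Every subsequential limit of the subspaces $T_nC$ therefore lies in $E$. It also lies in the range of $P^\infty_{j,i}$. It follows that $\operatorname{tr}(P_EP^\infty_{j,i})\ge\dim C=|J_j\cap[i]|$. Equation (15) and Lemma 3 now give

$$s_r(\Gamma)\ge\operatorname{tr}(P_E\Gamma)\ge\sum_{j,i}(\alpha_i-\alpha_{i+1})\,|J_j\cap[i]|=\sum_j\alpha(J_j)\ge\Phi_r(\alpha).$$

This contradicts $(\alpha,\Gamma)\in\mathcal U$.

*Step 3: submersion.* Fix $(\alpha,T)\in\Psi^{-1}(\mathcal U)$. For traceless symmetric $H$, let $\mathcal L(H)$ be the derivative of $\Sigma(\alpha,e^{tH}T)$ at $t=0$. It is again traceless and symmetric. Along this curve, each projector $P=P_{j,i}(T)$ has derivative $(I-P)HP+PH(I-P)$. Hence

$$\operatorname{tr}\big(H\mathcal L(H)\big)=2\sum_{j,i}(\alpha_i-\alpha_{i+1})\,\|(I-P_{j,i})HP_{j,i}\|_{\mathrm F}^2.$$

If $\mathcal L(H)=0$, then $H$ preserves the range of every $P_{j,i}$. In that case $\Psi(\alpha,e^{tH}T)$ is constant in $t$, and properness forces $H=0$. Thus $\mathcal L$ is a bijection of the traceless symmetric matrices. Since the first component of $\Psi$ is $\alpha$, the differential of $\Psi$ maps onto $\mathcal V$.

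*Step 4: a section.* By Ehresmann's theorem, $\Psi^{-1}(\mathcal U)\to\mathcal U$ is a fiber bundle with nonempty fiber. Its base is convex, so the bundle is trivial. It has a continuous section $(\alpha,\Gamma)\mapsto(\alpha,T(\alpha,\Gamma))$. Set $Q_j=\mathsf Q(T(\alpha,\Gamma)G_j)$. □

**Proof of Proposition 3.** The definitions give $1\le n\le d$ and $n<\ell\le n+\frac12$. Thus exactly the first $n$ entries of $\mu$ are positive, and they sum to $\ell-(n+1)/2=\tau/k$. The ratio bound follows from $(x-1)_+\le(1-1/d)x_+$ for $x=\ell-i\le d$.

The eigenvalues of $\Gamma$ lie in $[1,k/2]$, so

$$s_r(\Gamma)\le\min\{kr/2,\ \tau-(d-r)\}.\tag{16}$$

Let $(J_j)$ be an $r$-pattern. If $r\le n$, use $\mu_i\ge(\ell-i)/n$ and $k\ell=\tau+k(n+1)/2$ to obtain

$$\sum_j\mu(J_j)\ge\frac rn\Big[k\ell-\frac{k(r+1)}2-(d-r)\Big]=\Big(1-\frac rn\Big)\frac{kr}2+\frac rn\big(\tau-(d-r)\big).$$

The right side is a convex combination of the two bounds in Eq. (16), so it is at least $s_r(\Gamma)$.

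Now let $r>n$. The number $c(J)$ counts the pairs $i<i'$ with $i\notin J$ and $i'\in J$. Each $i\notin J$ occurs in at least $(r+1-i)_+$ such pairs. Moreover,

$$\mu_i\le\Big(1-\frac{i-1}n\Big)_+\le\frac{(r+1-i)_+}r.$$

Therefore $\mu([d]\setminus J)\le c(J)/r$. Summing over the pattern gives $\sum_j\mu(J_j)\ge\tau-(d-r)\ge s_r(\Gamma)$. □

### A.3 Capacity and Distortion

**Lemma 4.** *A continuous positive definite field with simple spectrum on a convex subset of a Euclidean space is a head.*

*Proof.* The ordered orthonormal eigenbases form a covering space with $2^d$ sheets. The base is simply connected and locally path connected, so the covering has a section. □

**Proof of Theorem 1.** *Upper bounds on capacity.* Suppose the identity of $\Omega_\kappa$ is a $k$-head decoder. Restrict it to the test field

$$\Gamma_E=I+(\kappa-1)P_E,\qquad E\in\mathrm{Gr}(r,d).\tag{17}$$

For $k<d$, Proposition 1(a) gives $\kappa\le k$. In particular $\kappa_1(d)=1$. For a feasible pair, Proposition 1(b) gives $hr\kappa\le d+r(\kappa-1)$, that is,

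$$\kappa\le\frac{d-r}{r(h-1)}.\tag{18}$$

Lemma 2 now proves the upper bound in Eq. (3) when $d\ge36k$. When $d<36k$, that bound is simply $\kappa\le k$. For $k=2$ and odd $d$, the pair $r=(d-1)/2$, $h=2$ is feasible, and Eq. (18) gives $\kappa\le(d+1)/(d-1)$.

*Construction for $k\ge3$.* Let $\Omega^\circ$ be the open set of positive definite matrices with condition number less than $k/2$. Let $\mathcal C$ be the convex cone of nonnegative vectors satisfying $\alpha_{i+1}\le(1-1/d)\alpha_i$ for $i<d$. It contains $\alpha^0$.

For $\Gamma\in\Omega^\circ$, choose $t>0$ with $\Gamma-t\Gamma^0\in\Omega_{k/2}$. After rescaling, Proposition 3 applies to $\Gamma-t\Gamma^0$ and yields a vector $\mu\in\mathcal C$. Put $\alpha=\mu+t\alpha^0\in\mathcal C$. The trace condition holds, $\alpha$ is positive and strictly decreasing, and

$$s_r(\Gamma)=s_r(\Gamma-t\Gamma^0)+t\,s_r(\Gamma^0)<\Phi_r(\mu)+t\,\Phi_r(\alpha^0)\le\Phi_r(\alpha).$$

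Thus $(\alpha,\Gamma)\in\mathcal U$. For $\Gamma'$ near $\Gamma$, the vector $(\operatorname{tr}\Gamma'/\operatorname{tr}\Gamma)\,\alpha$ is admissible as well. Since $\mathcal U$ and $\mathcal C$ are convex, a partition of unity gives a continuous admissible choice $\alpha(\Gamma)\in\mathcal C$ on $\Omega^\circ$. Proposition 2 then gives heads $A_j$ on $\Omega^\circ$, with spectra in $\mathcal C$, such that $\sum_jA_j(\Gamma)=\Gamma$.

To extend this, let $1\le\kappa<\frac k2\cdot\frac d{d-1}$. Choose $p\in(0,1)$ with $\kappa^p<k/2$ and $\kappa^{1-p}<d/(d-1)$. For $\Gamma\in\Omega_\kappa$, put $R=\Gamma^{(1-p)/2}$. Then $\Gamma^p\in\Omega^\circ$ and

$$\Gamma=\sum_jR\,A_j(\Gamma^p)\,R.$$

By the min–max principle, $\lambda_i(RAR)/\lambda_i(A)$ lies between $\lambda_d(R)^2$ and $\lambda_1(R)^2$. In each summand, the ratio $\lambda_{i+1}/\lambda_i$ is therefore at most $\kappa^{1-p}(1-1/d)<1$. By Lemma 4, each summand is a head on $\Omega_\kappa$.

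*Construction for $k=2$.* Let $1\le\kappa<(d+1)/(d-1)$, and choose $\eta$ with $\kappa-1<\eta<2/(d-1)$. Let $N$ be diagonal with $N_{ii}=\eta\big(\frac{d+1}2-i\big)$, so that $\|N\|_{\mathrm{op}}<1$. On $\Omega_\kappa$, put

$$A_\pm=\tfrac12\big(\Gamma\pm\lambda_d(\Gamma)N\big).$$

The matrices $N$ and $-N$ have the same spectrum. By Weyl's inequality, the $i$th eigenvalue of $2A_\pm/\lambda_d(\Gamma)$ lies in $[1+N_{ii},\,\kappa+N_{ii}]$. These intervals are positive and disjoint, so Lemma 4 applies. This completes (i) and (iii).

*Construction for $k=d$.* Put $\eta=\lambda_d(\Gamma)/(2d)$ and let $b_j$ be the $j$th column of $(\Gamma-d\eta I)^{1/2}$. Then $\Gamma=\sum_j(b_jb_j^\top+\eta I)$. The $j$th coordinate of $b_j$ is positive, so the Householder reflection along $e_j+b_j/\|b_j\|$ depends continuously on $\Gamma$. Its $j$th column is $-b_j/\|b_j\|$. Moving that column to the front gives a frame for the $j$th summand. This completes (ii).

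*Part (iv).* The two bounds follow from (i) and (ii), because $\kappa_k(d)>k/2$ for $k\ge2$ and $\kappa_k(d)\le k$ for $k<d$. For $k=\lceil2\kappa\rceil-1\ge2$, Eq. (3) gives $\kappa_k(d)\to k/2<\kappa$ as $d\to\infty$. □

**Proof of Corollary 1.** Raise every eigenvalue of $\Gamma$ that is below $2\lambda_1(\Gamma)/k$ to that value. This defines a continuous map into $\Omega_{k/2}$, which is a $k$-head decoder by Theorem 1. Its distortion on $\Omega_\kappa$ is at most $\max\{1,2\kappa/k\}$.

Conversely, suppose $\Gamma\preceq S(\Gamma)\preceq D\Gamma$, so that $D\ge1$. Proposition 1(b), applied to $E\mapsto S(\Gamma_E)$, gives

$$hr\kappa\le D\,\big(d+r(\kappa-1)\big).$$

Fix an odd $r$ and take $h=\lfloor2d/(k(r+1))\rfloor$, which is feasible for large $d$. Then $\liminf_dD_k(d,\kappa)\ge\frac{2\kappa}k\cdot\frac r{r+1}$. Letting $r\to\infty$ proves Eq. (4). □

### A.4 Identifiable Subspaces

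**Proof of Theorem 2.** For (i), apply Proposition 1(a) to $S$ along the family $\Gamma=vv^\top+\delta(I-vv^\top)$. At some unit vector $v$, the matrix $S=S(\Gamma)$ satisfies $v^\top Sv\le k\lambda_2(S)$. The true cost of a unit query $g$ is $1-\langle g,v\rangle^2$.

If $\lambda_2(S)>\epsilon\lambda_1(S)$, the predicted identifiable subspace has dimension at least two. It contains a unit vector $g\perp v$, whose true cost is $1$. Otherwise, let $g$ be the leading eigenvector of $S$. Then

$$\lambda_1(S)\langle g,v\rangle^2\le v^\top Sv\le k\epsilon\lambda_1(S).$$

Both cases give Eq. (5).

For (ii), the lower bound follows from (i). For the upper bound, raise every eigenvalue below $\epsilon\lambda_1(\Gamma)$ to that value. This map is continuous, preserves $K_\epsilon$, and takes values in $\Omega_{1/\epsilon}$. Now apply Theorem 1(iv).

For (iii), suppose that $k\ge2$, $d\ge36k$, and a $k$-head decoder satisfies $K_\epsilon\circ S=K_\epsilon$. Take $(r,h)$ from Lemma 2. The decoder may change eigenvalues inside the identifiable subspace, so we look for an input at which it makes them all equal and Eq. (14) also holds. Define

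$$Y=\{(E,Z):E\in\mathrm{Gr}(r,d),\ Z\succeq0,\ \operatorname{tr}Z=1,\ \operatorname{range}Z\subset E\}.$$

Let $\partial Y$ be the subset where $\operatorname{rank}Z<r$, and let $Y_0$ be the subset where $Z=P_E/r$. Radial rescaling about $Y_0$ identifies $(Y,\partial Y)$ with the disk and sphere bundles of the bundle of traceless symmetric operators on $\mathcal E$. The Thom class $u\in H^*(Y,\partial Y)$ is the image of a class in $H^*(Y,Y\setminus Y_0)$. By Eq. (12) and the Thom isomorphism,

$$u\smile(E^*w)^r\ne0.\tag{19}$$

The positive definite matrix $\Gamma_Z=Z+\frac\epsilon{1-\epsilon}\lambda_1(Z)I$ has identifiable subspace $\operatorname{range}Z$. Regard $S=S(\Gamma_Z)$ as a $k$-head decoder on $Y$, and let $W$ be the positive part of $S-\epsilon\lambda_1(S)I$. By hypothesis, $\operatorname{range}W=\operatorname{range}Z$. Therefore

$$F(E,Z)=(E,\ W/\operatorname{tr}W)$$

is a continuous self-map of the pair $(Y,\partial Y)$. Linear interpolation between $Z$ and $W/\operatorname{tr}W$ preserves the range, so $F$ is homotopic to the identity as a map of pairs. Hence $u=F^*u$ is the image of a class in $H^*(Y,U_0)$, where $U_0=F^{-1}(Y\setminus Y_0)$ is open and contains $\partial Y$.

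Use the allocations $\mathbf i(a)$ from the proof of Proposition 1. By Lemma 1, $E^*w$ lifts to $H^*(Y,U_{\mathbf i(a)})$ for each $a$. If $U_0,U_{\mathbf i(1)},\dots,U_{\mathbf i(r)}$ covered $Y$, the product in Eq. (19) would vanish. Some point therefore lies outside all of these sets.

At that point, $W$ is a positive multiple of $P_E$. Writing $\sigma=\lambda_1(S)$, the matrix $S$ equals $\sigma I$ on $E$ and is at most $\epsilon\sigma I$ on $E^\perp$. Equation (14) holds there too, so $hr\sigma\le r\sigma+\epsilon\sigma(d-r)$. By Lemma 2,

$$\frac1\epsilon\le\frac{d-r}{r(h-1)}\le\frac k2\Big(1+4\sqrt{k/d}\Big).$$

For $k=\lceil2/\epsilon\rceil-1\ge2$, this inequality fails once $d$ is large. Together with (ii), this proves (iii). □
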